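\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,esint,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{N-1}}
\newcommand{\Mat}{\R^{d\times N}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\bulk}{\mathrm{bulk}}
\newcommand{\surf}{\mathrm{surf}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\wsto}{\stackrel{*}{\rightharpoonup}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\setlist[enumerate]{label=\textup{(\roman*)}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
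\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Homogenization of structured deformations]{A short proof of periodic
homogenization for structured deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A short, self-contained proof is given of the integral representation, due to
Amar, Matias, Morandotti, and Zappale, of the homogenized energy of a
first-order structured deformation. The interfacial term is bounded from below
by summing the lattice translates of a deformation and from above by
mollification. Its density turns out to be given by one convex problem on the
unit cell. One correction to the original statement is necessary: the infimum
over the size of the cube in the surface cell formula must be read as a limit,
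as an example shows.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec_intro}

A finely mixed composite may respond to a load both by straining its
constituents and by opening many small cracks. Homogenization averages out the
mixture, while the structured deformations of Del Piero and Owen \cite{DPO}
keep a macroscopic record of the cracks. In the variational setting of Choksi
and Fonseca \cite{CF}, a structured deformation of a bounded Lipschitz domain
$\Omega\subset\R^N$ is an element $(g,G)$ of
$SD(\Omega)\coloneqq SBV(\Omega;\R^d)\times L^1(\Omega;\Mat)$. Here $g$ is the
observed deformation, and $G$ is the part of $\nabla g$ that is not produced by
submacroscopic jumps.

Given densities $W$ and $\psi$ which are periodic in the first variable, a
medium of period $\eps$ has the energy
\begin{equation}\label{E}
E_\eps(u)\coloneqq\int_\Omega W\Big(\frac x\eps,\nabla u\Big)\de x
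+\int_{\Omega\cap S_u}\psi\Big(\frac x\eps,[u],\nu_u\Big)\de\cH^{N-1}.
\end{equation}
Fix $p>1$ and any sequence $\eps_n\to0^+$. Let $\cR_p(g,G;\Omega)$ be the class
of sequences $\{u_n\}\subset SBV(\Omega;\R^d)$ such that $u_n\to g$ in $L^1$,
$\nabla u_n\wsto G$ as measures, and $\sup_n\|\nabla u_n\|_{L^p}<+\infty$, and
set
\begin{equation}\label{I}
I_{\hom}(g,G)\coloneqq\inf\Big\{\liminf_{n\to\infty}E_{\eps_n}(u_n):
\{u_n\}\in\cR_p(g,G;\Omega)\Big\}.
\end{equation}
The purpose of this note is to give a simple proof of the following theorem of
Amar, Matias, Morandotti, and Zappale \cite[Theorem~1.1]{AMMZ}. All references
to \cite{AMMZ} are to its version of March 2022.

\begin{theorem}\label{main}
Under Assumptions~\ref{ass}, let $(g,G)\in SD(\Omega)$. If
$G\notin L^p(\Omega;\Mat)$, then $I_{\hom}(g,G)=+\infty$. Otherwise,
\begin{equation}\label{rep}
I_{\hom}(g,G)=\int_\Omega H_{\hom}(\nabla g,G)\,\de x
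+\int_{\Omega\cap S_g}h_{\hom}([g],\nu_g)\,\de\cH^{N-1},
\end{equation}
where, for $A,B\in\Mat$ and $(\lambda,\nu)\in\R^d\times\Sph$,
\begin{equation}\label{H}
\begin{split}
H_{\hom}(A,B)\coloneqq\inf_{k\in\N}\frac1{k^N}
\inf_{u\in\cC_p^{\bulk}(A,B;kQ)}\bigg\{&\int_{kQ}W(y,A+\nabla u)\,\de y\\
&+\int_{kQ\cap S_u}\psi(y,[u],\nu_u)\,\de\cH^{N-1}\bigg\},
\end{split}
\end{equation}
\begin{equation}\label{h}
h_{\hom}(\lambda,\nu)\coloneqq\lim_{T\to+\infty}\frac1{T^{N-1}}
\inf_{u\in\cC^{\surf}(\lambda,\nu;TQ_\nu)}
\int_{TQ_\nu\cap S_u}\psi(y,[u],\nu_u)\,\de\cH^{N-1}.
\end{equation}
The limit exists and is the same for all cubes $Q_\nu$. Moreover,
$h_{\hom}(\lambda,\nu)=\Phi(\lambda\otimes\nu)$, where $\Phi$ is the convex
function on $\Mat$ given by
\begin{equation}\label{Phi}
\Phi(M)\coloneqq\inf\bigg\{\int_{Y\cap S_w}\psi(y,[w],\nu_w)\,\de\cH^{N-1}:
w\in SBV_{\per},\ \nabla w=-M\text{ a.e.}\bigg\}.
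\end{equation}
\end{theorem}

Here $Q\coloneqq(-\frac12,\frac12)^N$, $Y\coloneqq[-\frac12,\frac12)^N$, and
$Q_\nu$ is a rotation of $Q$ having $\nu$ as the normal to a face. The space
$SBV_{\per}$ consists of the $\Z^N$-periodic elements of
$SBV_{\loc}(\R^N;\R^d)$. For a cube $R$, the space $SBV_\#(R;\R^d)$ consists of
the $SBV$ functions whose traces on opposite faces agree. With
$s_{\lambda,\nu}\coloneqq\lambda\chi_{\{x\cdot\nu>0\}}$, the classes of
competitors are
\begin{align*}
\cC_p^{\bulk}(A,B;R)&\coloneqq\Big\{u\in SBV_\#(R;\R^d):\nabla u\in L^p,\
\fint_R\nabla u\,\de x=B-A\Big\},\\
\cC^{\surf}(\lambda,\nu;R)&\coloneqq\big\{u\in SBV(R;\R^d):
u=s_{\lambda,\nu}\text{ on }\partial R,\ \nabla u=0\text{ a.e.}\big\}.
\end{align*}

\emph{Formula \eqref{h} corrects the statement in \cite{AMMZ}.} There,
$h_{\hom}$ is written as an infimum over $T\in\N$, and
\cite[Proposition~3.5]{AMMZ} asserts that this infimum equals the limit
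\eqref{h}. The two agree if $Q_\nu=Q$. For oblique $\nu$ the infimum can be
strictly smaller, and with it \eqref{rep} is false; see Appendix~\ref{app}. In
all other respects Theorem~\ref{main} contains the original statement, and its
hypotheses are weaker. The additional formula \eqref{Phi} reduces $h_{\hom}$ to
a problem on the unit cell, with periodic conditions; the possibility of a
reduction to one cell was left open in \cite[Section~1]{AMMZ}.

The proof in \cite{AMMZ} shows that the localized functional is a measure and
then computes its densities. For the surface density it uses truncations, the
representation theorem on partitions of \cite{AB}, the homogenization results
of \cite{BDV}, and an approximation argument to pass from piecewise constant to
general $g$. Barroso, Matias, and Zappale \cite{BMZ} adapted the global method
for relaxation \cite{BFM} to structured deformations and observed that it
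applies to this problem as well. That method is also the basis of the recent
representation theorems in \cite{DZ,DF,FMZ}.

None of these tools is needed here, and no blow-up is performed at jump points.
We rely on two facts. First, the gradient of an $SBV$ function can be changed
at will, at an interfacial cost proportional to the $L^1$ norm of the change
(Lemma~\ref{correct}). Thus errors made by cut-off functions never enter $W$.
Second, the interfacial energy is sublinear. Thus the sum of all lattice
translates of a compactly supported function is a periodic function whose
energy per cell does not exceed the original energy (Lemma~\ref{fold}). This
bounds the surface term from below in terms of $\Phi$. Since $\Phi$ is convex,
the matching upper bound follows by mollifying $g$.

The ingredients have the following origins. The first fact is Alberti's theorem
\cite{Al}, which has been used to adjust gradients since \cite{CF}; for
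elementary constructions of the kind we use, see also \cite{S15}. Averaging of
translates is the classical way to reduce convex homogenization to one cell
\cite[Theorem~14.7]{BD}, and it is applied to $H_{\hom}$ for convex $W$ in
\cite[Proposition~3.4]{AMMZ}. The operator $P_\eps$ below is the unfolding
operator of \cite{CDG}, integrated in the slow variable. Convex cell problems
for homogenized perimeters appear in \cite{BCP,CT}. For purely interfacial
energies independent of $x$, \v{S}ilhav\'y \cite{S17} showed that one sublinear
function of a matrix gives both relaxed densities; see \cite{KKMZ} for a
related description in the case of linear growth. The bulk lower bound is a
blow-up in the sense of \cite{FM}, as in \cite{AMMZ}, and the mollification
step goes back to \cite{GS}. Our contribution is to sum the translates of the
approximating sequence itself, for nonconvex $W$, and to obtain the whole
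surface part of the theorem from $\Phi$.

Section~\ref{sec_prel} fixes the notation and proves two elementary lemmas.
Section~\ref{sec_dens} states the hypotheses and studies $H_{\hom}$, $\Phi$,
and $h_{\hom}$. Formula \eqref{rep} is proved in Section~\ref{sec_proof}.

\section{Preliminaries}\label{sec_prel}

\subsection{Notation}
In addition to the symbols of Section~\ref{sec_intro}:
\begin{itemize}
\item $|U|=\cL^N(U)$ is the Lebesgue measure of $U$, $\chi_U$ is its
characteristic function, and $\fint_U$ is the mean value over $U$;
\item $Q(x,r)\coloneqq x+rQ$ and $\nu^\perp\coloneqq\{x:x\cdot\nu=0\}$;
\item $Du=\nabla u\,\cL^N+D^su$ is the Lebesgue decomposition of the derivative
of $u\in BV$; if $u\in SBV$, then $D^su$ is the restriction of
$[u]\otimes\nu_u\,\cH^{N-1}$ to the jump set $S_u$;
\item $w^\eps(x)\coloneqq\eps w(x/\eps)$ for a function $w$ defined on $\R^N$.
\end{itemize}

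\subsection{Function spaces}
We use the following textbook facts, see \cite[Chapter~3]{AFP}. The space $SBV$
is closed in the $BV$ norm, and on a bounded Lipschitz domain the trace is
continuous for this norm. Pasting $SBV$ functions along a Lipschitz interface
gives an $SBV$ function, whose jump on the interface is the difference of the
traces. For $u,v\in SBV$ we have $\nu_u=\pm\nu_v$ at $\cH^{N-1}$-a.e.\ point of
$S_u\cap S_v$. Every $g\in BV(\Omega;\R^d)$ has an extension in
$BV(\R^N;\R^d)$ with $|Dg|(\partial\Omega)=0$, and for a.e.\ $x_0\in\Omega$
\begin{equation}\label{diff}
\lim_{r\to0^+}\frac1{r^{N+1}}\int_{Q(x_0,r)}
|g(x)-g(x_0)-\nabla g(x_0)(x-x_0)|\,\de x=0.
\end{equation}

We also use the Riemann--Lebesgue lemma: if $f\in L^q_{\loc}(\R^N)$ is
$k\Z^N$-periodic and $1\leq q<\infty$, then $f(\cdot/\eps)\wto\fint_{kQ}f$ in
$L^q$ of every bounded set as $\eps\to0^+$. The next lemma is its dual form.

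\begin{lemma}\label{sums}
For $f\in L^1(\R^N)$, let
$P_\eps f(y)\coloneqq\eps^N\sum_{z\in\Z^N}f(\eps(y+z))$. Then
$\|P_\eps f\|_{L^1(Y)}\leq\|f\|_{L^1(\R^N)}$, and
$P_\eps f\to\int_{\R^N}f\,\de x$ in $L^1(Y)$ as $\eps\to0^+$. The convergence
is uniform if $f\in C_c(\R^N)$.
\end{lemma}
\begin{proof}
The inequality holds because the sets $\eps(Y+z)$ partition $\R^N$. For
$f\in C_c(\R^N)$, $P_\eps f(y)$ is a Riemann sum of mesh $\eps$, so it
converges uniformly in $y$. The general case follows by density.
\end{proof}

\subsection{Functions with prescribed gradient}
We need Alberti's theorem \cite[Theorem~3]{Al} with zero boundary values, and
we include the proof.

\begin{lemma}\label{alberti}
Let $U$ be a bounded Lipschitz domain, $f\in L^1(U;\Mat)$, and $\delta>0$.
There is $v\in SBV(U;\R^d)$ with zero trace such that
\[
\nabla v=f,\qquad\|v\|_{L^1}\leq\delta,\qquad
|D^sv|(U)\leq2N^{3/2}\|f\|_{L^1}.
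\]
\end{lemma}
\begin{proof}
Fix $\rho>0$. Step functions on finitely many disjoint cubes $R\Subset U$ of
side at most $\rho$ are dense in $L^1$. Approximate $f$, and then each
successive remainder, with relative error $1/4$. This gives
$f=\sum_jM_j\chi_{R_j}$, for a countable family of such cubes (possibly
overlapping), with $\sum_j|M_j||R_j|\leq2\|f\|_{L^1}$. Let $x_j$ be the centre
of $R_j$ and $v_j(x)\coloneqq M_j(x-x_j)\chi_{R_j}(x)$. Then
\[
\nabla v_j=M_j\chi_{R_j},\qquad
\|v_j\|_{L^1}\leq\sqrt N\rho|M_j||R_j|,\qquad
|D^sv_j|(U)\leq N^{3/2}|M_j||R_j|.
\]
Hence $v\coloneqq\sum_jv_j$ converges in the $BV$ norm, and it has the required
properties if $\rho$ is small.
\end{proof}

\section{Standing assumptions and the homogenized densities}\label{sec_dens}

\begin{ass}\label{ass}
The functions $W\colon\R^N\times\Mat\to[0,+\infty)$ and
$\psi\colon\R^N\times\R^d\times\Sph\to[0,+\infty)$ are Borel and
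$\Z^N$-periodic in the first variable. There are $p>1$ and $C_W,C_\psi>0$ such
that, for all values of the variables,
\begin{enumerate}
\item\label{A1} $W(x,\xi)\leq C_W(1+|\xi|^p)$;
\item\label{A2} $|W(x,\xi)-W(x,\xi')|\leq
C_W|\xi-\xi'|(1+|\xi|^{p-1}+|\xi'|^{p-1})$;
\item\label{A3} $\psi(x,\lambda,\nu)=\psi(x,-\lambda,-\nu)\leq C_\psi|\lambda|$;
\item\label{A4} $\psi(x,\cdot,\nu)$ is subadditive and positively
$1$-homogeneous.
\end{enumerate}
\end{ass}

These conditions follow from \cite[Assumptions~3.1]{AMMZ}, where continuity and
coercivity of both densities are required in addition.

\begin{remark}\label{reduction}
It suffices to prove Theorem~\ref{main} when
\begin{equation}\label{coercive}
W(x,\xi)\geq c|\xi|^p\qquad\text{for some }c>0.
\end{equation}
Indeed, let $I_{\hom}^c$ and $H_{\hom}^c$ correspond to $W+c|\xi|^p$. Each
admissible sequence in \eqref{I} has gradients bounded in $L^p$, and each
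competitor in \eqref{H} has its gradient in $L^p$. So
$I^c_{\hom}\downarrow I_{\hom}$ and $H^c_{\hom}\downarrow H_{\hom}$ as
$c\downarrow0$. Formula \eqref{rep} passes to the limit by dominated
convergence, in view of the bound \eqref{growth} below for $H^1_{\hom}$. We
assume \eqref{coercive} from now on.
\end{remark}

For $u\in SBV_{\loc}$, let $\Psi_\eps(u)$ be the measure
\[
\Psi_\eps(u;U)\coloneqq\int_{U\cap S_u}
\psi\Big(\frac x\eps,[u],\nu_u\Big)\de\cH^{N-1}.
\]
By \ref{A3} and \ref{A4}, for $u,v\in SBV_{\loc}$ and smooth $\varphi\geq0$,
\begin{equation}\label{rules}
\Psi_\eps(u+v)\leq\Psi_\eps(u)+\Psi_\eps(v),\quad
\Psi_\eps(\varphi u)=\varphi\Psi_\eps(u),\quad
\Psi_\eps(u)\leq C_\psi|D^su|.
\end{equation}
If $w\in SBV_{\loc}(\R^N;\R^d)$ is $k\Z^N$-periodic, then $w^\eps\to0$ in
$L^1_{\loc}$ as $\eps\to0^+$. For $\varphi\in C_c(\R^N)$, a change of variables
and Lemma~\ref{sums} give
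\begin{equation}\label{osc}
\int\varphi\,\de\Psi_\eps(w^\eps)
=\frac1{k^N}\int_{kY}P_{k\eps}\varphi\Big(\frac yk\Big)\de\Psi_1(w)(y)
\longrightarrow\frac{\Psi_1(w;kY)}{k^N}\int\varphi\,\de x.
\end{equation}
Throughout, $K\coloneqq2N^{3/2}C_\psi$.

\begin{lemma}[correction of the gradient]\label{correct}
Let $U$ be a bounded Lipschitz domain, $u\in SBV(U;\R^d)$, $F\in L^1(U;\Mat)$,
and $\eps>0$. There is $\tilde u\in SBV(U;\R^d)$ with the same trace as $u$
such that $\nabla\tilde u=F$, $\|\tilde u-u\|_{L^1}\leq\eps$, and
\[
\Psi_\eps(\tilde u;U)\leq\Psi_\eps(u;U)+K\int_U|\nabla u-F|\,\de x.
\]
\end{lemma}
\begin{proof}
Add to $u$ the function given by Lemma~\ref{alberti} for $f=F-\nabla u$, and
use \eqref{rules}.
\end{proof}

We first apply this to the bulk density.

\begin{proposition}\label{propH}
Let $R=\eps(z+kQ)$, with $\eps>0$, $z\in\Z^N$, and $k\in\N$. For all
$A\in\Mat$, $v\in SBV_\#(R;\R^d)$, and $F\in L^p(R;\Mat)$,
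\begin{equation}\label{cell}
\begin{split}
|R|\,H_{\hom}\Big(A,\fint_RF\,\de x\Big)\leq{}&
\int_RW\Big(\frac x\eps,F\Big)\de x+\Psi_\eps(v;R)\\
&+K\int_R|A+\nabla v-F|\,\de x.
\end{split}
\end{equation}
Moreover, $H_{\hom}$ is continuous and
\begin{equation}\label{growth}
0\leq H_{\hom}(A,B)\leq C_W(1+|B|^p)+K|A-B|.
\end{equation}
\end{proposition}
\begin{proof}
Use Lemma~\ref{correct} to replace $v$ by $\tilde v$ with
$\nabla\tilde v=F-A$. The function $y\mapsto\eps^{-1}\tilde v(\eps(y+z))$
belongs to $\cC_p^{\bulk}(A,\fint_RF;kQ)$, and testing \eqref{H} with it gives
\eqref{cell}. The choice $v=0$, $F=B$ gives \eqref{growth}.

Let $A,B,A',B'$ lie in a bounded set, and let $k$ and $u$ attain
$H_{\hom}(A,B)$ up to $\eta\in(0,1)$. By \eqref{coercive} and \eqref{growth},
$\fint_{kQ}|A+\nabla u|^p$ is bounded by a constant depending only on the
bounded set and on $W,\psi$. Apply \eqref{cell} on $kQ$ with $\eps=1$, the
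matrix $A'$, $v=u$, and $F=A+\nabla u+B'-B$. By \ref{A2} and H\"older's
inequality,
\[
H_{\hom}(A',B')\leq H_{\hom}(A,B)+\eta+C\big(|A'-A|+|B'-B|\big),
\]
with $C$ of the same kind. Hence $H_{\hom}$ is locally Lipschitz.
\end{proof}

We turn to $\Phi$. Given $w\in SBV_{\per}$, apply Lemma~\ref{correct} in $Q$
with $F=-M$ and extend the result periodically. The traces, and hence the jumps
across the faces of the cells, are unchanged. Therefore
\begin{equation}\label{cellPhi}
\Phi(M)\leq\Psi_1(w;Y)+K\int_Y|M+\nabla w|\,\de y
\qquad\text{for all }w\in SBV_{\per}.
\end{equation}
In particular, $0\leq\Phi(M)\leq K|M|$. Competitors in \eqref{Phi} can be added
and multiplied by positive numbers, so $\Phi$ is subadditive and positively
$1$-homogeneous by \eqref{rules}. It is thus convex and Lipschitz.

The next lemma is the key step of the proof.

\begin{lemma}[summing translates]\label{fold}
Let $\eps_n\to0^+$, let each $v_n\in SBV(\R^N;\R^d)$ have compact support, and
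let $f\in L^1(\R^N;\Mat)$. Then
\[
\Phi\Big(-\int_{\R^N}f\,\de x\Big)\leq\liminf_{n\to\infty}
\Big(\Psi_{\eps_n}(v_n;\R^N)+K\|\nabla v_n-f\|_{L^1}\Big).
\]
\end{lemma}
\begin{proof}
The locally finite sum
\[
w_n(y)\coloneqq\eps_n^{N-1}\sum_{z\in\Z^N}v_n(\eps_n(y+z))
\]
belongs to $SBV_{\per}$, and $\nabla w_n=P_{\eps_n}\nabla v_n$. By
\eqref{rules}, the periodicity of $\psi$, and a change of variables,
\[
\Psi_1(w_n;Y)\leq\sum_{z\in\Z^N}\Psi_{\eps_n}\big(v_n;\eps_n(Y+z)\big)
=\Psi_{\eps_n}(v_n;\R^N).
\]
With $M\coloneqq-\int f\,\de x$, Lemma~\ref{sums} gives
\[
\|M+\nabla w_n\|_{L^1(Y)}\leq\|M+P_{\eps_n}f\|_{L^1(Y)}
+\|\nabla v_n-f\|_{L^1},
\]
where the first term on the right tends to zero. Now apply \eqref{cellPhi}.
\end{proof}

\begin{proposition}\label{proph}
For every $\lambda$, $\nu$, and $Q_\nu$, the limit in \eqref{h} exists and
equals $\Phi(\lambda\otimes\nu)$.
\end{proposition}
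\begin{proof}
Write $s=s_{\lambda,\nu}$ and $\eps=1/T$. After rescaling, the quantity under
the limit in \eqref{h} is
\[
m_\eps\coloneqq\inf\big\{\Psi_\eps(u;Q_\nu):
u\in\cC^{\surf}(\lambda,\nu;Q_\nu)\big\}.
\]

Take any $\eps_n\to0^+$ and $u_n\in\cC^{\surf}(\lambda,\nu;Q_\nu)$, and extend
$u_n$ by $s$ to $\R^N$. This creates no jump on $\partial Q_\nu$. Let
$\varphi\in C_c^\infty(\R^N;[0,1])$ equal $1$ on $Q_\nu$, and let
$a\coloneqq\int_{\nu^\perp}\varphi\,\de\cH^{N-1}$. Then
$\nabla(\varphi u_n)=s\otimes\nabla\varphi\eqqcolon f$ for every $n$, and
$-\int f\,\de x=\int\varphi\,\de Ds=a\,\lambda\otimes\nu$. By
Lemma~\ref{fold},
\[
a\,\Phi(\lambda\otimes\nu)\leq\liminf_{n\to\infty}\Psi_{\eps_n}(u_n;Q_\nu)
+C_\psi|\lambda|(a-1).
\]
Letting $a\downarrow1$, we get
$\Phi(\lambda\otimes\nu)\leq\liminf_{\eps\to0^+}m_\eps$.

Conversely, take $w\in SBV_{\per}$ with $\nabla w=-\lambda\otimes\nu$, a
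cut-off $\varphi\in C_c^\infty(Q_\nu;[0,1])$, and a nondecreasing
$\theta\in C^\infty(\R;[0,1])$. With $\theta$ and $\theta'$ evaluated at
$x\cdot\nu$, set
\[
u_\eps\coloneqq(1-\varphi)s+\varphi\theta\lambda+\varphi\theta'w^\eps.
\]
This function equals $s$ near $\partial Q_\nu$, and
\[
\nabla u_\eps=(\theta\lambda-s)\otimes\nabla\varphi
+w^\eps\otimes\nabla(\varphi\theta').
\]
Lemma~\ref{correct} with $F=0$ turns it into a competitor for $m_\eps$. By
\eqref{rules}, \eqref{osc}, and $\int\varphi\theta'\,\de x\leq1$,
\[
\begin{split}
\limsup_{\eps\to0^+}m_\eps\leq{}&\Psi_1(w;Y)
+C_\psi|\lambda|\int_{Q_\nu\cap\nu^\perp}(1-\varphi)\,\de\cH^{N-1}\\
&+K\int_{Q_\nu}|\theta\lambda-s||\nabla\varphi|\,\de x.
\end{split}
\]
Let $\theta\to\chi_{(0,+\infty)}$, then $\varphi\uparrow1$, and finally take
the infimum over $w$.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{sec_proof}

If $\cR_p(g,G;\Omega)$ is not empty, then $G\in L^p$ by weak compactness. This
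proves the first assertion. Let now $G\in L^p(\Omega;\Mat)$, so that
$\{u_n\}\in\cR_p(g,G;\Omega)$ means that $u_n\to g$ in $L^1$ and
$\nabla u_n\wto G$ in $L^p$. Let $\sigma\coloneqq\de D^sg/\de|D^sg|$. By
Proposition~\ref{proph} and the homogeneity of $\Phi$, it remains to show that
\begin{equation}\label{goal}
I_{\hom}(g,G)=\int_\Omega H_{\hom}(\nabla g,G)\,\de x
+\int_\Omega\Phi(\sigma)\,\de|D^sg|.
\end{equation}
The argument proves \eqref{goal} for every $g\in BV(\Omega;\R^d)$.

For the lower bounds, take $\{u_n\}\in\cR_p(g,G;\Omega)$ with
$\liminf_nE_{\eps_n}(u_n)<+\infty$. Pass to a subsequence along which the lower
limit is a limit, $|\nabla u_n|\wto\gamma$ in $L^p(\Omega)$, and
\[
\mu_n\coloneqq W\Big(\frac x{\eps_n},\nabla u_n\Big)\cL^N+\Psi_{\eps_n}(u_n)
\wsto\mu=\mu^a\cL^N+\mu^s\qquad\text{in }\Omega,
\]
where $\mu^s$ is singular. Since $\mu(\Omega)\leq\lim_nE_{\eps_n}(u_n)$, the
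inequality $\geq$ in \eqref{goal} will follow from \eqref{LBb} and \eqref{LBs}
below.

For the upper bounds, define on $L^1(\Omega;\R^d)\times L^p(\Omega;\Mat)$
\[
I^+(v,F)\coloneqq\inf\Big\{\limsup_{n\to\infty}E_{\eps_n}(u_n):
\{u_n\}\in\cR_p(v,F;\Omega)\Big\},
\]
using the whole sequence $\{\eps_n\}$. Then $I_{\hom}\leq I^+$, and $I^+$ is
lower semicontinuous for strong convergence, by the usual diagonal argument.
Namely, let $\|F\|_*\coloneqq\sum_i2^{-i}|\int_\Omega F\cdot\phi_i\,\de x|$,
with $\{\phi_i\}$ dense in the unit ball of $L^{p'}$. Suppose that
$(v_j,F_j)\to(v,F)$ and $I^+(v_j,F_j)<L<+\infty$. There are functions $u_{j,n}$
and indices $n_1<n_2<\dots$ such that, for $n\geq n_j$,
\[
E_{\eps_n}(u_{j,n})<L,\qquad
\|u_{j,n}-v_j\|_{L^1}+\|\nabla u_{j,n}-F_j\|_*<1/j.
\]
The sequence equal to $u_{j,n}$ for $n_j\leq n<n_{j+1}$ has gradients bounded
in $L^p$ by \eqref{coercive}. So it belongs to $\cR_p(v,F;\Omega)$, and
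$I^+(v,F)\leq L$.

\subsection{The bulk energy density}

\subsubsection*{Lower bound}
We claim that
\begin{equation}\label{LBb}
\mu^a(x_0)\geq H_{\hom}(\nabla g(x_0),G(x_0))
\qquad\text{for a.e.\ }x_0\in\Omega.
\end{equation}
Almost every $x_0$ is a Lebesgue point of $G$ and $\gamma$ at which
\eqref{diff} holds and $r^{-N}\mu(\overline{Q(x_0,r)})\to\mu^a(x_0)$. Fix such
a point, and set $A\coloneqq\nabla g(x_0)$ and
$\ell(x)\coloneqq g(x_0)+A(x-x_0)$. Let $R\coloneqq Q(x_0,r)\Subset\Omega$,
$\zeta\in C_c^\infty(Q;[0,1])$, and $\varphi(x)\coloneqq\zeta((x-x_0)/r)$.

For large $n$, choose cubes $R_n=\eps_n(z_n+k_nQ)\subset R$, with $z_n\in\Z^N$
and $k_n\in\N$, such that $\eps_nz_n\to x_0$ and $\eps_nk_n\to r$. They
eventually contain the support of $\varphi$. Apply \eqref{cell} on $R_n$ with
$v=\varphi(u_n-\ell)$ and $F=\nabla u_n$. Since
$\Psi_{\eps_n}(v)\leq\Psi_{\eps_n}(u_n)$, the first two terms on its right-hand
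side add up to at most $\mu_n(R)$. In the third,
\[
A+\nabla v-F=(1-\varphi)(A-\nabla u_n)+(u_n-\ell)\otimes\nabla\varphi.
\]
As $\fint_{R_n}\nabla u_n\to\fint_RG$ and $H_{\hom}$ is continuous, letting
$n\to\infty$ gives
\[
r^NH_{\hom}\Big(A,\fint_RG\,\de x\Big)\leq\mu(\overline R)
+K\int_R\big((1-\varphi)(|A|+\gamma)+|g-\ell||\nabla\varphi|\big)\de x.
\]
Divide by $r^N$ and let $r\to0^+$. By \eqref{diff} and
$|\nabla\varphi|\leq\|\nabla\zeta\|_{L^\infty}/r$,
\[
H_{\hom}(A,G(x_0))\leq\mu^a(x_0)
+K\big(|A|+\gamma(x_0)\big)\int_Q(1-\zeta)\,\de y.
\]
Letting $\zeta\uparrow1$ proves \eqref{LBb}.\qed

\subsubsection*{Upper bound}
We claim that, for all $v\in W^{1,1}(\Omega;\R^d)$, all fields
$A,M\in L^1(\Omega;\Mat)$, and all $G\in L^p(\Omega;\Mat)$,
\begin{equation}\label{UBb}
I^+(v,G)\leq\int_\Omega\big(H_{\hom}(A,G)+\Phi(M)+K|\nabla v-A-M|\big)\de x.
\end{equation}
The right-hand side is continuous in $(A,M,G)\in L^1\times L^1\times L^p$, by
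Proposition~\ref{propH} and because $\Phi$ is Lipschitz. The left-hand side is
lower semicontinuous. So we may assume that $(A,M,G)$ takes constant values
$(A_i,M_i,B_i)$ on the sets $\Omega_i$ of a finite Borel partition of $\Omega$.

Fix $\eta>0$. Let $w_i\in\cC_p^{\bulk}(A_i,B_i;k_iQ)$ attain
$H_{\hom}(A_i,B_i)$ up to $\eta$, and extend it $k_i\Z^N$-periodically. Its
traces on opposite faces agree, so $\Psi_1(w_i;k_iY)=\Psi_1(w_i;k_iQ)$. Let
$\hat w_i\in SBV_{\per}$, with $\nabla\hat w_i=-M_i$, attain $\Phi(M_i)$ up to
$\eta$. For arbitrary $\varphi_i\in C_c^\infty(\Omega;[0,1])$, set
\[
v_n\coloneqq v+\sum_i\varphi_i\big(w_i^{\eps_n}+\hat w_i^{\eps_n}\big),\qquad
F_n\coloneqq\sum_i\chi_{\Omega_i}
\Big(A_i+\nabla w_i\Big(\frac x{\eps_n}\Big)\Big).
\]
Then $v_n\to v$ in $L^1$, $F_n\wto G$ in $L^p$, and
\[
\nabla v_n-F_n=\nabla v-A-M+\sum_i(\varphi_i-\chi_{\Omega_i})
\Big(\nabla w_i\Big(\frac x{\eps_n}\Big)-M_i\Big)+e_n,
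\]
where
$e_n\coloneqq\sum_i(w_i^{\eps_n}+\hat w_i^{\eps_n})\otimes\nabla\varphi_i\to0$
in $L^1$. Lemma~\ref{correct} provides $\{\tilde v_n\}\in\cR_p(v,G;\Omega)$
with $\nabla\tilde v_n=F_n$ and
\[
E_{\eps_n}(\tilde v_n)\leq\int_\Omega W\Big(\frac x{\eps_n},F_n\Big)\de x
+\Psi_{\eps_n}(v_n;\Omega)+K\|\nabla v_n-F_n\|_{L^1}.
\]
We use the Riemann--Lebesgue lemma in the first and third terms, and
\eqref{rules} and \eqref{osc} in the second. This yields
\[
\begin{split}
I^+(v,G)\leq{}&\sum_i|\Omega_i|\fint_{k_iQ}W(y,A_i+\nabla w_i)\,\de y\\
&+\sum_i\Big(\frac{\Psi_1(w_i;k_iQ)}{k_i^N}+\Psi_1(\hat w_i;Y)\Big)
\int_\Omega\varphi_i\,\de x\\
&+K\|\nabla v-A-M\|_{L^1}
+K\sum_i\|\varphi_i-\chi_{\Omega_i}\|_{L^1}\fint_{k_iQ}|\nabla w_i-M_i|\,\de y.
\end{split}
\]
Letting $\varphi_i\to\chi_{\Omega_i}$ in $L^1$, we obtain \eqref{UBb} up to the
error $2\eta|\Omega|$, and $\eta$ is arbitrary.\qed

\subsection{The surface energy density}

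\subsubsection*{Lower bound}
We claim that
\begin{equation}\label{LBs}
\mu^s(\Omega)\geq\int_\Omega\Phi(\sigma)\,\de|D^sg|.
\end{equation}
For $0\leq\varphi\in C_c^\infty(\Omega)$, apply Lemma~\ref{fold} to
$v_n=\varphi u_n$ and $f=g\otimes\nabla\varphi$. Since
$\nabla v_n-f=\varphi\nabla u_n+(u_n-g)\otimes\nabla\varphi$ and
$\Psi_{\eps_n}(v_n)\leq\varphi\mu_n$, we get
\[
\Phi\Big(\int_\Omega\varphi\,\de Dg\Big)\leq\int_\Omega\varphi\,\de\mu
+K\int_\Omega\varphi\gamma\,\de x.
\]
Being finite and sublinear, $\Phi$ is the supremum of countably many linear
forms $L_j$. As $\varphi$ is arbitrary, $L_j(Dg)\leq\mu+K\gamma\cL^N$ as
measures. Taking singular parts gives $L_j(\sigma)|D^sg|\leq\mu^s$. Hence
$L_j(\sigma)\leq\de\mu^s/\de|D^sg|$ holds $|D^sg|$-a.e.\ for every $j$. Take
the supremum over $j$ and integrate to obtain \eqref{LBs}.\qed

\subsubsection*{Upper bound}
Extend $g$ to $BV(\R^N;\R^d)$ with $|Dg|(\partial\Omega)=0$. Let
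$\rho_\delta\geq0$ be a standard mollifier supported in the ball $B_\delta$ of
radius $\delta$. Apply \eqref{UBb} with
\[
v=\rho_\delta*g,\qquad A=\nabla g,\qquad M=\rho_\delta*D^sg.
\]
Then $\nabla v-A-M=\rho_\delta*\nabla g-\nabla g$. Jensen's inequality for the
sublinear function $\Phi$ gives
$\Phi(M)\leq\rho_\delta*(\Phi(\sigma)|D^sg|)$. Therefore
\[
\begin{split}
I^+(\rho_\delta*g,G)\leq{}&\int_\Omega H_{\hom}(\nabla g,G)\,\de x
+\int_{\Omega+B_\delta}\Phi(\sigma)\,\de|D^sg|\\
&+K\|\rho_\delta*\nabla g-\nabla g\|_{L^1(\Omega)}.
\end{split}
\]
As $\delta\to0^+$, the right-hand side tends to that of \eqref{goal}. Since
$I^+$ is lower semicontinuous and $I_{\hom}\leq I^+$, the inequality $\leq$ in
\eqref{goal} follows. This ends the proof of Theorem~\ref{main}.\qed

\appendix
\section{The infimum in the surface cell formula}\label{app}

Let $m(T)$ denote the quantity under the limit in \eqref{h}. We compare
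$h_{\hom}(\lambda,\nu)=\lim_Tm(T)$ with the expression $\inf_{k\in\N}m(k)$ in
\cite[(1.10)]{AMMZ}.

\begin{proposition}
If $Q_\nu=Q$, or if $\psi$ does not depend on $x$, then
$\inf_{k\in\N}m(k)=h_{\hom}(\lambda,\nu)$. In general, even under
\cite[Assumptions~3.1]{AMMZ}, formula \eqref{rep} fails if $h_{\hom}$ is
replaced by this infimum.
\end{proposition}
\begin{proof}
For odd $j$, the slab $jkQ_\nu\cap\{|x\cdot\nu|<k/2\}$ is tiled by $j^{N-1}$
translates of $kQ_\nu$. In the two cases named, these translations preserve
$\psi$. Copying a competitor into each tile and extending it by
$s_{\lambda,\nu}$ gives $m(jk)\leq m(k)$. Letting $j\to\infty$ proves the first
assertion.

For the second, let $N=2$, $d=1$, $\lambda=1$, and $\nu=(1,1)/\sqrt2$. Choose a
smooth $1$-periodic function $a\geq1$ with mean value $2$ and with $a=1$ on
$[-\sqrt2/4,\sqrt2/4]$. The densities
\[
W(x,\xi)=|\xi|^p,\qquad\psi(x,\lambda,\nu)=a(x_1)|\lambda|
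\]
satisfy all the hypotheses of \cite{AMMZ}. The unit segment
$Q_\nu\cap\nu^\perp$ lies in $\{|x_1|\leq\sqrt2/4\}$, so the competitor
$s_{1,\nu}$ gives $m(1)\leq1$.

Let now $w\in SBV_{\per}$ with $\nabla w=-\nu$. The measure
$a(y_1)D_2w=D_2(a(y_1)w)$ is a derivative of a periodic function, so its
integral over $Y$ is zero. Hence
\[
\Psi_1(w;Y)\geq\int_Ya(y_1)\,\de D_2^sw=\nu_2\int_Ya(y_1)\,\de y=\sqrt2,
\]
and $h_{\hom}(1,\nu)=\Phi(\nu)\geq\sqrt2$. For $\Omega=Q_\nu$,
Theorem~\ref{main} gives $I_{\hom}(s_{1,\nu},0)\geq\sqrt2$. Since
$H_{\hom}(0,0)=0$, the formula with the infimum would give at most $1$.
\end{proof}

The proof of \cite[Proposition~3.5]{AMMZ} uses the tiling argument for every
$\nu$, although the translations involved need not be periods of $\psi$. This
is the source of the discrepancy.

\end{document}
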